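\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\ps}{p_{sel}}
\newcommand{\eps}{\varepsilon}

\title{Gaussian selective p-values for bounded data:\\ sharp limits on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective p-values are derived for Gaussian data and then applied to averages of non-Gaussian data. We study how far this can be trusted when the averages have $n$ independent, bounded terms. For any polyhedral selection event, we bound the conditional calibration error of the usual truncated Gaussian p-value, with no randomization and with known or estimated covariances. The bound depends on how narrowly the data tend to be selected, and only logarithmically on the number of constraints and the probability of selection. Consider the winner of $d$ possibly dependent arms, where each arm's variance exceeds its covariance with every other arm by a fixed amount. The conditional lower confidence bound then has coverage error $O(\sqrt{\log(nd)/n})$ up to a logarithmic factor, and is asymptotically exact whenever $\log d=o(n)$. Gaussian simultaneous and hybrid inference can fail as soon as $\log d\gg n^{1/3}$. For general targets after a fixed number of greedy selection steps, with no nearly duplicate candidates, $\log d=o(\sqrt n)$ suffices. Examples show that neither growth condition can be relaxed.
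\end{abstract}

\section{Introduction}

Conditional selective inference is exact when the data are Gaussian. In applications the data are usually sample averages, and the method is justified by the central limit theorem. This justification is weak when there are many candidates. The selection event then has tiny probability, and the selected statistic lies far in the tail, where the Gaussian approximation is poor.

In this paper we bound the error directly, conditionally on selection, for bounded observations. For inference on winners, the conditional method turns out to tolerate far more candidates than its simultaneous competitor.

\subsection{Motivation}

Consider $d$ independent arms with $n$ observations each, and let $p_{(1)}\le p_{(2)}$ be the two smallest of their one-sided $z$-test p-values. \v{S}id\'ak's method rejects the winner's null when $p_{(1)}$ is below roughly $\alpha/d$. \citet{Sood} observes that the conditional method rejects when $p_{(1)}/p_{(2)}\le\alpha$. He also shows that selective p-values of this kind are valid as soon as the null density of the original p-value is non-decreasing. This is a condition on the slope of the density, and the density's height cancels from the selective p-value. A selective p-value might therefore be accurate even when the p-values that it is built from are not.

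A heuristic calculation supports this. For skewed data, the Gaussian tail probability at $z$ is wrong by a factor of about $\exp(cz^3/\sqrt n)$. Under the global null the winner has $z\approx\sqrt{2\log d}$, so the factor diverges once $\log d\gg n^{1/3}$. The runner-up, however, is only about $1/z$ behind. Over that distance the exponent changes by order $z/\sqrt n$. The ratio $p_{(1)}/p_{(2)}$ should thus remain accurate until $\log d$ is comparable to $n$.

This calculation treats the runner-up as a fixed threshold, which requires independent arms. Under dependence, the Gaussian method conditions on residuals that are uncorrelated with the winner. For non-Gaussian data these residuals need not be independent of the winner, and the threshold is a maximum of nearly exponentially many of them. A central limit theorem for such maxima does not hold in this range. We show that the heuristic answer is still correct for winners, and that a different limit applies to more general problems.

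\subsection{Our contributions}

All of our results concern the standard truncated Gaussian p-value, computed from sums of independent bounded terms.

\medskip\noindent\textbf{An error bound conditional on selection} (Section~\ref{sec:general})\textbf{:} Let $\Sel$ be a polyhedral selection event with $d$ constraints, and put $L=\log(3nd/P(\Sel))$. Theorem~\ref{thm:main} bounds the conditional calibration error in terms of $L$ and the margin by which the data satisfy the constraints. When every constraint favors large values of the test statistic, with covariances bounded away from zero, Theorem~\ref{thm:onesided} removes the margin from the bound. The error is then $O(\sqrt{L/n})$ up to a factor $\log(e+n/L)$.

\medskip\noindent\textbf{Inference on winners} (Section~\ref{sec:winner})\textbf{:} Suppose that each arm's variance exceeds its covariance with every other arm by a fixed amount. The conditional lower confidence bound (LCB) is then asymptotically exact when $\log d=o(n)$, both marginally and given any winner whose probability is $e^{-o(n)}$. The range is sharp, and the error rate is sharp up to a logarithmic factor.

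\medskip\noindent\textbf{Greedy selection} (Section~\ref{sec:greedy})\textbf{:} Consider a fixed number of rounds, each choosing the best of at most $d$ scores, no two of which are nearly identical. The selective p-value for a general target is asymptotically uniform when $\log d=o(\sqrt n)$. This range is sharp already for inference on a secondary outcome of a winning arm.

\medskip
We do not treat unbounded observations, and we study only calibration. The conditional LCB can still be very low when the winner's lead is small.

\subsection{Related work}

The truncated Gaussian p-value is due to \citet{Lee}; see also \citet{Fithian} and \citet{TTLT}. \citet{TRTW} prove its uniform asymptotic validity for non-Gaussian errors in fixed dimension. They also give a many-means example in which it fails, where the logarithm of the number of groups is much larger than the sample size per group. \citet{Andrews} prove uniform asymptotic validity for a fixed number of arms, with the conditional error weighted by the probability of selection. The closest result in growing dimension is that of \citet{TianTaylor}. Their Lindeberg argument gives validity on average over the selection, provided that a high power of the logarithm of the number of constraints is small compared to $n$, along with conditions on the truncation limits. \citet{TianRand} and \citet{Panigrahi} obtain conditional guarantees when the selection is randomized. Other recent work designs new procedures for winners \citep{Zrnic,Bakshi}, whereas we analyze the existing one.

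The limit $\log d=o(n^{1/3})$ for simultaneous Gaussian calibration is well known \citep{FanHallYao}. Central limit theorems for maxima \citep{CCK} control absolute errors, which say little about conditioning on rare events.

Our proof uses the leave-one-out form of Stein's method \citep{Stein}. \citet{Panigrahi} applies Stein's method to data carving, and \citet{ZhuDuchi} use leave-one-out arguments for nonparametric tests of a mean without selection. Comparing a maximum with its leave-one-out version through the two maximizers is standard in concentration theory \citep{BLM}, and we use this comparison to control the error in Stein's identity. Lemma~\ref{lem:greedy} is a leave-one-out version of the Gaussian integration by parts used for Gibbs measures \citep{Chatterjee}; see \citet{Ota} for sharp Gaussian bounds on near-maximizers.

\section{Selective p-values without Gaussian data}
\label{sec:general}

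In this section we define the selective p-value and state two bounds on its error. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{The truncated Gaussian p-value}

Let $X_1,\dots,X_n$ be independent observations, and consider statistics
\[
\hat\theta_j=\frac1{\sqrt n}\sum_{i=1}^n f_{ij}(X_i),\qquad \theta_j=E\hat\theta_j,\qquad j=0,1,\dots,d .
\]
The target is $\theta_0$. We perform inference only when $\hat\theta_j\le\tau_j$ for $j=1,\dots,d$, where the $\tau_j$ are fixed. Define the slacks and the \textbf{margin} by
\[
g_j=\tau_j-\hat\theta_j,\qquad m=\min\{1,g_1,\dots,g_d\}.
\]
To allow arbitrary tie-breaking, the selection event $\Sel$ may be any event of positive probability with $\{m>0\}\subseteq\Sel\subseteq\{m\ge0\}$. Write
\[
h_{ij}=\frac{f_{ij}(X_i)-Ef_{ij}(X_i)}{\sqrt n},\qquad T_j=\sum_i h_{ij}=\hat\theta_j-\theta_j,\qquad c_j=\operatorname{Cov}(T_0,T_j),
\]
and let $\hat c_j$ be an estimate of $c_j$.

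\begin{assumption}[Bounded terms and stable covariance estimates]
\label{ass}
We have $c_0=1$, and for some $B\ge1$ the following hold for all $i$ and $j$. The terms satisfy $|h_{ij}|\le B/\sqrt n$. Changing one observation changes $\hat c_j$ by at most $B/n$, and $|E\hat c_j-c_j|\le B/\sqrt n$.
\end{assumption}

The true covariances satisfy the conditions on $\hat c_j$. So do the sample covariances of bounded i.i.d.\ terms, after enlarging $B$. The condition $c_0=1$ is a normalization, and the analyst need not know the variance. We assume nothing about the dependence among $\hat\theta_1,\dots,\hat\theta_d$.

Put $z=T_0/\sqrt{\hat c_0}$ and $\gamma_j=\hat c_j/\sqrt{\hat c_0}$. The Gaussian method holds the residuals $Z_j=\hat\theta_j-\gamma_jz$ fixed. With these fixed, selection persists as $z$ moves down by $a$ or up by $b$, where
\[
a=\min_{j\ge1:\,\gamma_j<0}\frac{g_j}{|\gamma_j|},\qquad b=\min_{j\ge1:\,\gamma_j>0}\frac{g_j}{\gamma_j},\qquad \min\emptyset=\infty .
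\]
The selective p-value is
\begin{equation}
\label{eq:psel}
\ps=\frac{\Phi(z+b)-\Phi(z)}{\Phi(z+b)-\Phi(z-a)} .
\end{equation}
This is the adjustment of \citet{Sood}, applied to $1-\Phi(z)$ given $Z$. We set $\ps=1$ if $m=0$ or $\hat c_0\le0$.

Formula \eqref{eq:psel} is evaluated at the true $\theta_0$. Replacing $\theta_0$ by a hypothesized value $t$ changes $z$ but not $a$ or $b$, and gives a p-value $\ps(t)$ that is non-decreasing in $t$. Hence $P(\ps\le\alpha\mid\Sel)$ bounds the selective Type I error for $H_0:\theta_0\le t$. It also equals the conditional miscoverage of the LCB $\{t:\ps(t)>\alpha\}$.

\subsection{An error bound conditional on selection}

We measure calibration by the Wasserstein distance to the uniform distribution,
\[
\Delta(\Sel)=\int_0^1\big|P(\ps\le\alpha\mid\Sel)-\alpha\big|\,d\alpha .
\]
Since distribution functions are monotone, the error at any single level is at most $\sqrt{2\Delta(\Sel)}$. Define
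\[
L=\log\frac{3nd}{P(\Sel)},\qquad \kappa=1\vee\max_{1\le j\le d}\frac1{|c_j|}\in[1,\infty].
\]

\begin{theorem}[Calibration after polyhedral selection]
\label{thm:main}
Under Assumption~\ref{ass}, there is a constant $C$ depending only on $B$ such that
\begin{equation}
\label{eq:main}
\Delta(\Sel)\le C\,E\big[1\wedge\eps(m)\mid\Sel\big],\qquad
\eps(m)=\frac1{\sqrt n}\Big(\kappa\wedge\frac1m\Big)\Big(\frac1m+\sqrt L\Big),
\end{equation}
where $\eps(0)=\infty$.
\end{theorem}

In our applications the margin is typically at least of order $1/\sqrt L$. At that scale, $\eps(m)$ is of order $\sqrt{L/n}$ when $\kappa$ is bounded, and of order $L/\sqrt n$ when $\kappa=\infty$. These two cases produce our two limits on the dimension. Some dependence on the margin is necessary: if selection confines a lattice-valued $\hat\theta_0$ to a single value, the p-value can be constant.

\begin{proof}[Proof sketch]
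For a statistic $F$, let $F^{(i)}$ be a version that does not use $X_i$. Then $\sum_ih_{i0}F^{(i)}$ has mean zero. We take $F$ to solve Stein's equation for the truncated Gaussian law and to vanish near the boundary of $\Sel$. All of the main error terms are then supported on $\Sel$, so dividing by $P(\Sel)$ costs nothing.

The difficulty is that $a$ and $b$ are minima over many constraints, and removing an observation can change which constraint binds. Up to small remainders, the errors from these changes all have the same sign. Their expected total is therefore controlled by the noise $T_J$ in the binding constraint $J$, which is only $O(\sqrt L)$.
\end{proof}

\subsection{One-sided selection}

Suppose that $c_j<0$ for every $j\ge1$, so that each constraint favors large values of $\hat\theta_0$. In this case we can bound the margin, and we can also avoid the square root at a fixed level.

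\begin{theorem}[Calibration after one-sided selection]
\label{thm:onesided}
Suppose that Assumption~\ref{ass} holds and $c_j<0$ for all $j\ge1$. Put $\rho=\kappa^2\sqrt{L/n}$. Then, for every $\alpha\in(0,1)$,
\[
\Delta(\Sel)\le C\rho\log(e+1/\rho),\qquad
\big|P(\ps\le\alpha\mid\Sel)-\alpha\big|\le C_\alpha\,\rho\log(e+1/\rho).
\]
Here $C$ depends only on $B$, and $C_\alpha$ depends only on $B$ and $\alpha$.
\end{theorem}

\section{Inference on winners}
\label{sec:winner}

In this section we return to the motivating problem, now allowing dependent arms. An example is the comparison of $d$ prediction rules on one test set.

\subsection{Conditional inference}

Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $[0,1]^d$, $d\ge2$, with mean $\mu$ and covariance $\Sigma$. Let $W$ be the index of the largest sample mean, with ties broken arbitrarily. The event $\{W=w\}$ is polyhedral, with $f_{ij}=X_{ij}-X_{iw}$ and $\tau_j=0$ for $j\ne w$. Inverting \eqref{eq:psel} gives the conditional LCB for $\mu_W$. Write $\mathsf r(x)=\sqrt x\,\log(e+1/x)$, which is increasing and tends to zero with $x$.

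\begin{corollary}[Coverage for the winner]
\label{cor:winner}
Suppose that $\Sigma_{ww}-\Sigma_{wj}\ge\eta>0$ for all $j\ne w$. Compute the level $\alpha$ conditional LCB from either $\Sigma$ or the sample covariance. For every $w$ with $P(W=w)>0$,
\[
\big|P(\text{LCB misses }\mu_W\mid W=w)-\alpha\big|\le C\,\mathsf r\Big(\frac1n\log\frac{3nd}{P(W=w)}\Big).
\]
Marginally,
\[
\big|P(\text{LCB misses }\mu_W)-\alpha\big|\le C\,\mathsf r\Big(\frac{\log(3nd)}n\Big).
\]
The constant $C$ depends only on $\eta$ and $\alpha$.
\end{corollary}

\begin{proof}
By Cauchy--Schwarz, $\sqrt{\Sigma_{ww}}\ge\eta$. With $f_{i0}=X_{iw}/\sqrt{\Sigma_{ww}}$, Assumption~\ref{ass} holds with $B$ depending only on $\eta$, and every constraint has $c_j\le-\eta$. Theorem~\ref{thm:onesided} gives the first claim. The arms with $P(W=w)<1/(nd)$ have total probability at most $1/n$, and averaging over the others gives the second.
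\end{proof}

The covariance condition holds for independent arms whose variances are bounded below. It also holds for arms with a common variance bounded below and correlations bounded away from one. The matrix $\Sigma$ may be singular, and the means are arbitrary. For independent arms with a known common variance, the test is $p_{(1)}\le\alpha p_{(2)}$.

For the next two statements, let $Y$ be a bounded variable with a density, mean zero, variance one and $EY^3>0$. Let each of $d$ independent arms consist of $n$ independent copies of $Y$, and test for a positive mean using the known variance. After an affine change of units, this is a case of Corollary~\ref{cor:winner}.

\begin{proposition}[The range $\log d=o(n)$ is sharp]
\label{prop:linear}
Let $\Lambda(\lambda)=\log Ee^{\lambda Y}$. For every $\lambda>0$ there is a sequence $d=d_n$ such that
\[
\frac{\log d}{n}\to I=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad
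P(p_{(1)}\le\alpha p_{(2)})\to\alpha^{\lambda/\Lambda'(\lambda)} .
\]
As $\lambda\downarrow0$ we have $I\to0$, and the limiting error exceeds $\alpha$ by an amount of exact order $\sqrt I$.
\end{proposition}

In particular, no function that is $o(\sqrt x)$ as $x\to0$ can replace $\mathsf r(x)$ in Corollary~\ref{cor:winner}.

\subsection{Comparison to simultaneous and hybrid inference}

\begin{example}[Failure of simultaneous and hybrid inference]
Suppose that $n^{1/3}\ll\log d\ll n$. \v{S}id\'ak's critical value $u$ satisfies $u\sim\sqrt{2\log d}=o(\sqrt n)$. By Cram\'er's theorem \citep[Chapter VIII]{Petrov75}, the $z$-statistic of an arm exceeds $u$ with probability
\[
(1-\Phi(u))\exp\Big\{(1+o(1))\frac{u^3\,EY^3}{6\sqrt n}\Big\}.
\]
The exponential factor diverges, so the Type I error of \v{S}id\'ak's method tends to one. The hybrid test, in the form given by \citet{Sood}, rejects whenever \v{S}id\'ak's method does at some level $\beta$. For any fixed $\beta>0$, its error also tends to one. On the same data, the error of the conditional test tends to $\alpha$.
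\end{example}

\section{Greedy selection}
\label{sec:greedy}

In many problems some constraints are nearly uncorrelated with the test statistic, so $\kappa$ is large or infinite. In this section we treat a class of such problems.

A \textbf{$k$-round greedy rule} selects the largest of at most $d$ scores in each of $k$ rounds. The scores available in a round may depend on the earlier winners. Each score has the form $n^{-1/2}\sum_if_i(X_i)$. The sequence $H$ of winners determines the target. Each event $\{H=\mathsf h\}$ is polyhedral, and its constraints are differences of scores.

\begin{theorem}[Calibration after greedy selection]
\label{thm:greedy}
Consider a $k$-round greedy rule in which every score satisfies $|f_i(X_i)-Ef_i(X_i)|\le B$. Suppose that the difference of any two scores that compete in a round has variance at least $\eta>0$. Suppose also that Assumption~\ref{ass} holds for each event $\{H=\mathsf h\}$ and its target. Then
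\[
\sum_{\mathsf h}P(H=\mathsf h)\,\Delta(\{H=\mathsf h\})\le C\Big(\frac{\log(3nd)}{\sqrt n}\Big)^{1/2},
\]
where $C$ depends only on $B$, $\eta$ and $k$.
\end{theorem}

When $\log d=o(\sqrt n)$, the selective p-value is therefore asymptotically uniform, both marginally and given any outcome outside a set of vanishing probability.

\begin{example}[Forward stepwise regression]
Take a fixed design and a response with arbitrary mean and independent, bounded errors of known common variance. Run $k$ steps of forward stepwise regression, and condition on the order and signs of the selected columns. The scores are the inner products of the response with $\pm\tilde x_j$, where $\tilde x_j$ is column $j$, residualized on the selected columns and scaled to unit length. Suppose that these vectors and the unit vectors defining the targets have entries $O(n^{-1/2})$. Suppose also that the correlations between distinct competing columns $\tilde x_j$ are bounded away from $\pm1$. Then Theorem~\ref{thm:greedy} applies, and allows $e^{o(\sqrt n)}$ columns.
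\end{example}

Theorem~\ref{thm:main} also applies to the LASSO's model-and-sign events whenever Assumption~\ref{ass} holds, but we have not bounded their margins.

The smaller range in Theorem~\ref{thm:greedy} is necessary. Selection tilts each observation by an amount of order $\sqrt{\log d/n}$. A zero covariance removes only the first-order effect of this tilt on the test statistic, and the second-order effect is a bias of order $\log d/\sqrt n$.

\begin{proposition}[The range $\log d=o(\sqrt n)$ is sharp]
\label{prop:sqrt}
Let each of $d$ independent arms consist of $n$ independent copies of $(Y,Y')$, where $Y$ is uniform on $\{-1,0,1\}$ and $Y'=(3Y^2-2)/\sqrt2$. Select the arm with the largest sum of $Y$, and test the mean of its $Y'$ using the true covariances. For every $t>0$ there is a sequence with $\log d\sim t^2\sqrt n/3$ along which
\[
P(\ps\le\alpha)\to\Phi\Big(\Phi^{-1}(\alpha)+\frac{t^2}{3\sqrt2}\Big)>\alpha .
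\]
\end{proposition}

\appendix

\section{Proofs}
\label{sec:proofs}

The positive constants $C$ and $c$, and those in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $B$.

\subsection{Stein's equation for the truncated Gaussian}

Fix $\psi\in C^2[0,1]$ such that, for all $x$,
\begin{equation}
\label{eq:psi}
|\psi(x)+(1-x)\psi'(x)|\le(1-x)^2,\qquad|\psi(x)-x\psi'(x)|\le x^2 .
\end{equation}
These conditions imply $|\psi(x)|\le x(1-x)$ and $|\psi'|\le1$. If $\psi(0)=\psi(1)=0$, Taylor's formula gives
\begin{equation}
\label{eq:taylorpsi}
\psi(x)+(1-x)\psi'(x)=-\int_x^1(1-u)\psi''(u)\,du,\qquad
\psi(x)-x\psi'(x)=-\int_0^xu\,\psi''(u)\,du ,
\end{equation}
so in that case \eqref{eq:psi} holds whenever $|\psi''|\le1$.

For $z\in\mathbb R$ and $a,b\in(0,\infty]$, put $w(u)=e^{-zu-u^2/2}$ and
\[
A_+=\int_0^bw,\qquad A_-=\int_{-a}^0w,\qquad N=A_++A_-,\qquad p=\frac{A_+}N,\qquad G=N\psi(p).
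\]
This $p$ is the right side of \eqref{eq:psel}. We regard $p$ and $G$ as functions of $z$, $\ell_+=\log(1+1/b)$ and $\ell_-=\log(1+1/a)$. Because $w$ has Gaussian decay, they are $C^2$ up to the boundaries $\ell_\pm=0$. Let
\[
\nu=\big(|z|+e^{\ell_+}+e^{\ell_-}\big)^{-1}.
\]

\begin{lemma}[Stein's equation and its derivatives]
\label{lem:stein}
We have
\begin{equation}
\label{eq:stein}
zG-\partial_zG-\frac{\partial_{\ell_+}G}{b(1+b)}+\frac{\partial_{\ell_-}G}{a(1+a)}=\psi'(p).
\end{equation}
Consider a partial derivative of $G$ that differentiates $r$ times in $z$. If its total order is zero or one, its absolute value is at most $C\nu(1+|z|)^r$. If its total order is two, its absolute value is at most $C\nu(1+|z|)^r(1+|\psi''(p)|)$. Finally, $|\partial_zp|\le C(1+|z|)$ and $|\partial_{\ell_\pm}p|\le C$. The constants are absolute.
\end{lemma}

\begin{proof}
The operator $\mathcal D=\partial_z+\partial_a-\partial_b$ leaves $z+b$ and $z-a$ fixed. Writing $A_+=(\Phi(z+b)-\Phi(z))/\phi(z)$, and similarly for $A_-$, gives $\mathcal DA_\pm=zA_\pm\mp1$. Hence $\mathcal DN=zN$ and $\mathcal Dp=-1/N$. So $zG-\mathcal DG=\psi'(p)$, which is \eqref{eq:stein}.

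Let $M=Np(1-p)\le\min(A_+,A_-)$, so that $|G|\le M$. We claim that $M\le C\nu$. By symmetry take $z\ge0$. Then $A_+\le\min\{b,C/(1+z)\}$. If $az\le1$ then $A_-\le ea$, and otherwise $A_+\le1/z\le a$. This proves the claim.

Next view $G$ as a function of $x_\pm=\log A_\pm$, with derivatives $\partial_\pm$. Direct calculation gives
\begin{gather*}
\partial_+G=Np\,[\psi+(1-p)\psi'],\qquad \partial_-G=N(1-p)[\psi-p\psi'],\\
\partial_+\partial_-G=-Mp(1-p)\psi'',\qquad \partial_\pm^2G=\partial_\pm G-\partial_+\partial_-G .
\end{gather*}
By \eqref{eq:psi}, $|\partial_+G|\le M(1-p)$ and $|\partial_-G|\le Mp$. Also $\partial_\pm p=\pm p(1-p)$. Thus every derivative involving $x_+$ carries a factor $1-p$, and every derivative involving $x_-$ carries a factor $p$. By the chain rule and symmetry, it suffices to prove the following claim. If $\Pi$ is a product of derivatives of $x_+$ in $(z,\ell_+)$, of total order one or two and of order $r$ in $z$, then $(1-p)|\Pi|\le C(1+|z|)^r$.

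The quantities $-\partial_zx_+$ and $\partial_z^2x_+$ are the mean and variance of $N(-z,1)$ conditioned on $(0,b)$. That law has second moment at most $2(1+z^2)$, which handles the derivatives in $z$ alone. For the others we may take $b<\infty$. Put
\[
t=b(b+|z|),\qquad \zeta=-\partial_{\ell_+}x_+=\frac{b(1+b)w(b)}{A_+}.
\]
Then $b\le\sqrt t$, and differentiating gives
\[
|\partial_z\zeta|\le b\zeta,\qquad|\partial_{\ell_+}\zeta|\le\zeta\,[1+2b+(1+b)t+\zeta].
\]
On $(0,b)$, the slope of $\log w$ is at most $t/b$ in absolute value. Integrating from either endpoint gives $A_+\ge b\max\{1,w(b)\}/(1+t)$. Therefore
\[
\zeta\le(1+b)(1+t)\min\{1,w(b)\}.
\]
If $z\ge-b/4$, then $w(b)\le e^{-t/5}$. If $z<-b/4$, then $t\le5b|z|$. In that case, since $(\log\Phi)'(x)\ge|x|$ for $x<0$,
\[
1-p\le\frac{\Phi(z)}{\Phi(z+b/8)}\le e^{-b|z|/16}\le e^{-t/80}.
\]
In both cases $(1-p)(\zeta+\zeta^2)(1+t)^2\le C$, which proves the claim.
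\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

We fix any $\psi$ satisfying \eqref{eq:psi} and bound $E[\psi'(\ps)\mid\Sel]$. Write $y_i=h_{i0}$ and $v=\hat c_0$.

\paragraph{Step 1: Reductions.}
Since $m\le1$, we have $\eps(m)\ge\sqrt{L/n}$. We may therefore assume $L\le cn$ for a small $c$. We use $\kappa$ only as an upper bound on the $1/|c_j|$. If $\kappa\sqrt{L/n}>c$, then $\eps(m)>c$ for $m<1/\kappa$, so replacing $\kappa$ by $\infty$ changes $1\wedge\eps(m)$ by at most a constant factor. We may thus assume that either $\kappa=\infty$ or $\kappa\sqrt{L/n}\le c$.

Let $\Omega$ be the event that, for all $0\le j\le d$,
\[
|T_j|\le C\sqrt L,\qquad\Big|\sum_iy_ih_{ij}-c_j\Big|\le C\sqrt{L/n},\qquad|\hat c_j-c_j|\le C\sqrt{L/n}.
\]
By the bounded differences inequality and a union bound, we can choose $C$ so that
\begin{equation}
\label{eq:good}
P(\Omega^c)\le P(\Sel)/n^2 .
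\end{equation}
On $\Omega$ we have $v=1+O(\sqrt{L/n})\in[1/2,2]$, $|z|\le C\sqrt L$, and $c/\kappa\le|\gamma_j|\le C$.

Apart from tie-breaking, our statistics are functions of $(T,\hat c)$. A superscript $(i)$ means that we evaluate the function at $E[(T,\hat c)\mid X_{-i}]$ instead. The result is independent of $X_i$. We have $g_j^{(i)}=g_j+h_{ij}$, and on $\Omega$,
\begin{equation}
\label{eq:loo}
\gamma_j-\gamma_j^{(i)}=O(1/n),\qquad z-z^{(i)}=y_i/\sqrt v+O(\sqrt L/n).
\end{equation}

The function $\eps$ decreases continuously from $\infty$ to $0$ on $(0,\infty)$. Let $\delta_0$ solve $\eps(\delta_0)=1$, so that $\delta_0\ge n^{-1/2}$, and put $\delta=16B\delta_0$. Then
\begin{equation}
\label{eq:delta}
|m-m^{(i)}|\le\frac{B}{\sqrt n}\le\frac\delta{16},\qquad
\eps(m)\le1\ \text{ if }m\ge\frac\delta8,\qquad
\eps(m)\ge c\ \text{ if }0\le m\le2\delta .
\end{equation}

\paragraph{Step 2: Leaving one observation out of a maximum.}
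Append a dummy constraint with $g=1$, $h_i=0$ and $\gamma=0$, so that $m$ is the smallest slack. For $m>0$, define
\[
\ell_\pm=\max_j\log\Big(1+\frac{(\pm\gamma_j)_+}{g_j}\Big),\qquad \ell_0=\max_j\log\frac1{g_j}=\log\frac1m ,
\]
where the maxima run over the constraints. The quantities $\ell_\pm$ agree with those in Lemma~\ref{lem:stein}.

Let $\ell=\max_j\ell^j$ be any one of these three maxima. Let $J$ be its first maximizer, and let $J(i)$ be the first maximizer for $\ell^{(i)}$. Put $D_j=-\partial\ell^j/\partial g_j\in[0,1/g_j]$. The second derivative of $\ell^j$ in $g_j$ is at most $1/g_j^2$ in absolute value, and $\ell^j$ is $1/g_j$-Lipschitz in $\gamma_j$. So on $\Omega\cap\{m\ge\delta/8\}$, expanding from either endpoint gives
\[
\ell^j-(\ell^j)^{(i)}=D_jh_{ij}+O\Big(\frac1{nm^2}\Big)=D_j^{(i)}h_{ij}+O\Big(\frac1{nm^2}\Big).
\]
Put $U_i=D_Jh_{iJ}$ and $V_i=D^{(i)}_{J(i)}h_{iJ(i)}$. The difference $\ell-\ell^{(i)}$ is at most the difference at $j=J$, and at least the difference at $j=J(i)$. Hence
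\begin{equation}
\label{eq:sandwich}
V_i-\frac C{nm^2}\le\ell-\ell^{(i)}\le U_i+\frac C{nm^2}.
\end{equation}
In particular, $|\ell-\ell^{(i)}|\le C/(m\sqrt n)\le C$.

Define $R_i=\ell-\ell^{(i)}-U_i$. By \eqref{eq:sandwich}, $|R_i|\le U_i-V_i+C/(nm^2)$. Since $\sum_iU_i=D_JT_J\le C\sqrt L/m$,
\begin{equation}
\label{eq:sumR}
\sum_i|R_i|\le\frac Cm\Big(\sqrt L+\frac1m\Big)-\sum_iV_i\qquad\text{on }\Omega\cap\{m\ge\delta/8\}.
\end{equation}

To remove the last sum, we multiply by a weight $\omega=\omega(m)$. Let $\omega(m)$ be $1\wedge\kappa m$ times the function that is zero for $m\le\delta/4$, one for $m\ge\delta/2$, and linear in between. Then $|\omega'(x)|\le3(\kappa\wedge x^{-1})$ for almost every $x>0$. Set
\[
Q=\sum_i\omega^{(i)}V_i ,
\]
where a term is zero if $\omega^{(i)}=0$ or $v^{(i)}\le0$. The quantities $\omega^{(i)}$, $J(i)$ and $D^{(i)}_{J(i)}$ are independent of $X_i$, so $EQ=0$. Also $|Q|\le Cn$ everywhere, and $Q=0$ when $m<\delta/8$. On $\Omega\cap\{m\ge\delta/8\}$,
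\[
\Big|\omega\sum_iV_i-Q\Big|\le n\cdot\frac{C(\kappa\wedge m^{-1})}{\sqrt n}\cdot\frac C{m\sqrt n}\le C\sqrt n\,\eps(m).
\]
Together with \eqref{eq:sumR}, this gives $\omega\sum_i|R_i|\le C\sqrt n\,\eps(m)-Q$ on that event. Taking expectations and using $E[Q;\Omega]=-E[Q;\Omega^c]$, we obtain
\begin{equation}
\label{eq:curv}
E\Big[\frac\omega{\sqrt n}\sum_i|R_i|;\ \Omega,\ m\ge\frac\delta8\Big]
\le C\,E\Big[\eps(m);\,m\ge\frac\delta8\Big]+C\sqrt n\,P(\Omega^c)
\le C\,E[1\wedge\eps(m);\Sel].
\end{equation}
The last step uses \eqref{eq:good}, \eqref{eq:delta} and $\eps(m)\ge n^{-1/2}$.

\paragraph{Step 3: Stein's identity.}
Choose a smooth $\chi(\ell_0)\in[0,1]$ that is zero for $m\le\delta$ and one for $m\ge2\delta$. Its first two derivatives in $\ell_0$ can be bounded by an absolute constant. Put
\[
F=G(z,\ell_+,\ell_-)\,\chi(\ell_0),
\]
with $F=0$ if $m\le0$ or $v\le0$. Since $F$ is bounded and $Ey_i=0$,
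\begin{equation}
\label{eq:identity}
E\sum_iy_iF^{(i)}=0,\qquad\Big|\sum_iy_iF^{(i)}\Big|\le C\sqrt n .
\end{equation}
If $m<\delta/2$, every $F^{(i)}$ vanishes. We now work on $\Omega\cap\{m\ge\delta/2\}$.

The constraint attaining $m$ is either the dummy or has $|\gamma_j|\ge c/\kappa$. In both cases
\begin{equation}
\label{eq:nu}
\nu\le C(1\wedge\kappa m)=C\omega .
\end{equation}
Consider the $n$ line segments joining $(z,\ell_+,\ell_-,\ell_0)$ to its leave-one-out versions. Along each, $z$ moves by $O(n^{-1/2})$ and each $\ell$ moves by $O(1/(m\sqrt n))$. So $\nu$ and $1+|z|$ change by bounded factors. Let $\Psi$ be the largest value of $|\psi''(p)|$ on these segments.

Expand each $F^{(i)}$ to first order about the observed point, multiply by $y_i$, and sum. By Lemma~\ref{lem:stein} and $\sum_i|y_i|\le B\sqrt n$, the second-order remainders total at most
\[
\frac{C(1+\Psi)\,\nu}{\sqrt n}\Big(1+|z|+\frac1m\Big)^2\le C(1+\Psi)\,\eps(m).
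\]
Here we used \eqref{eq:nu} and $\nu(1+|z|)^2\le1+|z|\le C\sqrt L$. For the remaining terms, \eqref{eq:loo} and the definition of $\Omega$ give
\begin{gather*}
\sum_iy_i=\sqrt v\,z,\qquad\sum_iy_i(z-z^{(i)})=\sqrt v+O(\sqrt{L/n}),\\
\sum_iy_i(\ell-\ell^{(i)})=\sqrt v\,D_J\gamma_J+O\Big(\frac{\sqrt{L/n}}m+\frac1{\sqrt n}\sum_i|R_i|\Big).
\end{gather*}
Index the three maxima by $\sigma\in\{+,-,0\}$, and put $\mathcal R=\omega n^{-1/2}\sum_\sigma\sum_i|R_{i,\sigma}|$. Since $|\partial_zF|\le C$ and $|\partial_{\ell_\sigma}F|\le C\omega$,
\[
\sum_iy_iF^{(i)}=\sqrt v\,\Big[zF-\partial_zF-\sum_\sigma(D_J\gamma_J)_\sigma\,\partial_{\ell_\sigma}F\Big]+O\big((1+\Psi)\eps(m)+\mathcal R\big).
\]

For $\sigma=+$ we have $D_J\gamma_J=1/(b(1+b))$, and for $\sigma=-$ we have $D_J\gamma_J=-1/(a(1+a))$. For $\sigma=0$ we have $|D_J\gamma_J|=|\gamma_J|/g_J\le1/\nu$, while $|\partial_{\ell_0}F|\le C\nu\,1\{m\le2\delta\}$. By \eqref{eq:stein}, the bracket is therefore $\psi'(\ps)+O(1\{m\le2\delta\})$.

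Recall that $\sqrt v=1+O(\sqrt{L/n})$ and $|\psi'|\le1$. Using \eqref{eq:delta} to include the case $m<\delta/2$, we conclude that on all of $\Omega$,
\[
\Big|\sum_iy_iF^{(i)}-\psi'(\ps)1_\Sel\Big|\le C(1\wedge\eps(m))1_\Sel+C\big(\Psi\eps(m)+\mathcal R\big)1\{m\ge\delta/2\}.
\]
Taking expectations and applying \eqref{eq:good}, \eqref{eq:curv} and \eqref{eq:identity} gives
\begin{equation}
\label{eq:master}
\big|E[\psi'(\ps)\mid\Sel]\big|\le C\,E[1\wedge\eps(m)\mid\Sel]+C\,E\big[\Psi\,\eps(m)\,1\{\Omega,\ m\ge\delta/2\}\mid\Sel\big].
\end{equation}

\paragraph{Step 4: Conclusion.}
By Kantorovich duality, $\Delta(\Sel)$ is the supremum of $|E[f(\ps)\mid\Sel]-\int_0^1f|$ over smooth $f$ with $|f'|\le1$. For such an $f$, take $\psi(x)=\int_0^xf-x\int_0^1f$. Then \eqref{eq:psi} holds and $\Psi\le1$, so \eqref{eq:master} and \eqref{eq:delta} prove the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:onesided}}

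Let $\varsigma(x)=1/(1+e^{-x})$. We first bound the margin.

\begin{lemma}[Margin of a one-sided event]
\label{lem:margin}
Under the assumptions of Theorem~\ref{thm:onesided}, $P(m\le u\mid\Sel)\le C\kappa u\sqrt L$ for all $u\ge\kappa/\sqrt n$.
\end{lemma}

\begin{proof}
After adjusting $C$, we may assume that $u\ge C_1\kappa/\sqrt n$ for a large $C_1$, and that $\kappa u\sqrt L$ is small. Then $u<1$, and $\kappa\sqrt{L/n}$ is small. We use $\Omega$ and the superscript $(i)$ as in Appendix~\ref{sec:mainproof}.

Let $g=\min_{1\le j\le d}g_j$, attained first at $J$, and define $J(i)$ likewise. Put $F=\varsigma(g/u)$ and $\omega=F(1-F)$. Since $|g-g^{(i)}|\le B/\sqrt n\le u$,
\[
F-F^{(i)}=\frac\omega u\,(g-g^{(i)})+O\Big(\frac\omega{nu^2}\Big),\qquad
|\omega-\omega^{(i)}|\le\frac{C\omega}{u\sqrt n}.
\]
Comparing the two minimizers gives $g-g^{(i)}=-h_{iJ}+R_i$, with $0\le R_i\le h_{iJ}-h_{iJ(i)}$. Because $E[\omega^{(i)}h_{iJ(i)}]=0$, it follows that
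\[
E\Big[\omega\sum_iR_i\Big]\le E\big[\omega\,(T_J+C/u)\big].
\]
Now $E[FT_0]=E\sum_iy_i(F-F^{(i)})$ and $y_iR_i\ge-BR_i/\sqrt n$. Hence
\[
u\,E[FT_0]\ge E\Big[\omega\Big(-\sum_iy_ih_{iJ}-\frac{BT_J}{\sqrt n}-\frac C{u\sqrt n}\Big)\Big].
\]
On $\Omega$, the inner bracket is at least $1/\kappa-C\sqrt{L/n}-C/(u\sqrt n)\ge1/(2\kappa)$, and $T_0\le C\sqrt L$. Off $\Omega$, the bracket is at least $-C$, and $T_0\le B\sqrt n$. By \eqref{eq:good},
\[
E\omega\le C\kappa u\sqrt L\,\big(EF+P(\Sel)\big).
\]
Outside $\Sel$ we have $F\le1/2$, so $F\le1_\Sel+2\omega$ everywhere. As $\kappa u\sqrt L$ is small, rearranging gives $E\omega\le C\kappa u\sqrt L\,P(\Sel)$. Finally, $\omega\ge c$ when $0\le g\le u$.
\end{proof}

We now prove the theorem. Put $\bar\rho=\rho\log(e+1/\rho)$. We may assume that $\rho$ is small, so the reductions in Step 1 hold with the given $\kappa$. We have $\eps(m)\le\rho+\kappa/(m\sqrt n)$. By Lemma~\ref{lem:margin}, the last term is at least $t\in(0,1]$ with conditional probability at most $C\rho/t$. Integrating over $t$ gives
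\[
E[1\wedge\eps(m)\mid\Sel]\le C\bar\rho ,
\]
and Theorem~\ref{thm:main} gives the first claim.

For the second claim, fix $\alpha$ and a bandwidth $s\ge\rho$. The constants below do not depend on $s$. Let
\[
f(x)=\varsigma\big((\alpha-x)/s\big),\qquad q=-f'=f(1-f)/s .
\]
These functions satisfy
\[
\int q\le1,\qquad|q'|\le q/s,\qquad q(x)\le\frac1{|x-\alpha|},\qquad|f(x)-1\{x\le\alpha\}|\le2s\,q(x).
\]
Suppose that $\psi(0)=\psi(1)=0$ and $|\psi''|\le q$. By \eqref{eq:taylorpsi}, $\psi/C_\alpha$ satisfies \eqref{eq:psi}, so \eqref{eq:master} holds for $\psi$ with constants $C_\alpha$. We bound $\Psi$ on $\Omega\cap\{m\ge\delta/2\}$ in two cases.

First suppose that $m\le c_\alpha/(\kappa\sqrt L)$, for a small $c_\alpha$. For $1\le j\le d$, all $\gamma_j$ and $\gamma_j^{(i)}$ are negative, so $b=\infty$ along the segments. Along them we also have $1+1/a\ge c/(\kappa m)$ and $1+|z|\le C\sqrt L$. The Gaussian hazard rate is increasing and is at most $1+|z|$ at $z$. Hence $p\ge e^{-a(1+|z|)}\ge(1+\alpha)/2$ along the segments, and $\Psi\le C_\alpha$.

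Otherwise $1/m\le C_\alpha\kappa\sqrt L$, so $\eps(m)\le C_\alpha\rho$. By Lemma~\ref{lem:stein}, $p$ moves by at most $C(\sqrt L+1/m)/\sqrt n\le C_\alpha s$ along each segment. Since $|q'|\le q/s$, this gives $\Psi\le C_\alpha q(\ps)$.

Write $\bar q=E[q(\ps)\mid\Sel]$. Combining the two cases in \eqref{eq:master}, there is a $K\ge1$, depending only on $B$ and $\alpha$, such that
\begin{equation}
\label{eq:bump}
\big|E[\psi'(\ps)\mid\Sel]\big|\le K(\bar\rho+\rho\,\bar q).
\end{equation}
Choose $s=2K\rho$. Applying \eqref{eq:bump} with $\psi'=sq-s\int_0^1q$ gives $s\bar q\le s+K\bar\rho+s\bar q/2$, so $s\bar q\le C_\alpha\bar\rho$. Applying it with $\psi'=f-\int_0^1f$ then gives
\[
\big|P(\ps\le\alpha\mid\Sel)-\alpha\big|\le K(\bar\rho+\rho\bar q)+2s\bar q+2s\le C_\alpha\bar\rho .
\]
This proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}

Here constants may depend on $B$, $\eta$ and $k$. Put $L_0=\log(3nd)$. The lead in a round is the winning score minus the second largest. Let $m_l$ be the minimum of one and the leads in the first $l$ rounds, with $m_0=1$. The margin of the realized selection event is $m_k$.

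\begin{lemma}[Margin of a greedy rule]
\label{lem:greedy}
For $0\le l\le k$ and $u\ge n^{-1/2}$, we have $P(m_l\le u)\le Cu\sqrt{L_0}$.
\end{lemma}

\begin{proof}
We use induction on $l$, and the case $l=0$ is trivial. After adjusting $C$, we may assume that $4B/\sqrt n\le u<1$ and $L_0\le cn$.

The rule has at most $kd^k$ scores in total. In this proof, $T=\sum_ih_i$ denotes the vector of all centered scores, and the superscript $(i)$ means that we rerun the rule with $h_i$ subtracted from the scores. By Hoeffding's inequality, $E\|T\|_\infty\le C\sqrt{L_0}$. By the same inequality, the event
\[
\Omega'=\Big\{\sum_i(h_{ij}-h_{ij'})^2\ge\eta/2\text{ for all competing scores }j\ne j'\Big\}
\]
fails with probability at most $kd^{k+1}e^{-cn}\le C/\sqrt n$.

Let $\pi$ be the probability vector on the scores available in round $l$, with weights proportional to $\exp(\text{score}/u)$. Let $\omega$ be the function of $m_{l-1}$ that is zero up to $u$, one from $2u$ onward, and linear in between. Subtracting $h_i$ changes each difference of scores by at most $2B/\sqrt n\le u/2$. So if either $\omega$ or $\omega^{(i)}$ is positive, the first $l-1$ winners are unchanged. It follows that
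\[
|\omega-\omega^{(i)}|\le\frac{2B}{u\sqrt n}\,1\{m_{l-1}\le3u\}.
\]
Since $E[\omega^{(i)}\langle\pi^{(i)},h_i\rangle]=0$, the induction hypothesis gives
\begin{equation}
\label{eq:softmax}
E\Big[\omega\sum_i\langle\pi-\pi^{(i)},h_i\rangle\Big]
\le E[\omega\langle\pi,T\rangle]+\frac Cu\,P(m_{l-1}\le3u)\le C\sqrt{L_0}.
\end{equation}

Suppose that $\omega>0$. Let $\pi_t$ be the weights on the same scores after subtracting $th_i$. Then $\pi_1=\pi^{(i)}$, and $\pi_t\ge e^{-1/2}\pi$ coordinatewise for $t\in[0,1]$. Therefore
\[
\langle\pi-\pi^{(i)},h_i\rangle=\frac1u\int_0^1\operatorname{Var}_{\pi_t}(h_i)\,dt
\ge\frac1{2eu}\sum_{j,j'}\pi_j\pi_{j'}(h_{ij}-h_{ij'})^2 .
\]
In particular, the integrand on the left of \eqref{eq:softmax} is non-negative. If the lead in round $l$ is at most $u$, then
\[
\sum_{j\ne j'}\pi_j\pi_{j'}\ge1-\max_j\pi_j\ge\frac1{1+e}.
\]
So that integrand is at least $c/u$ on $\Omega'\cap\{m_{l-1}\ge2u,\ m_l\le u\}$. By \eqref{eq:softmax}, this event has probability at most $Cu\sqrt{L_0}$. Adding $P(m_{l-1}\le2u)$ and the probability that $\Omega'$ fails completes the induction.
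\end{proof}

The outcomes with $P(H=\mathsf h)<1/(nd^k)$ have total probability at most $1/n$. Every other outcome has at most $kd$ constraints and $L\le CL_0$. For these outcomes,
\[
\eps(m)\le\frac{m^{-2}+m^{-1}\sqrt L}{\sqrt n}\le C\,\frac{m^{-2}+L_0}{\sqrt n}.
\]
By Theorem~\ref{thm:main}, the sum in Theorem~\ref{thm:greedy} is at most
\[
\frac1n+C\Big(1\wedge\frac{L_0}{\sqrt n}\Big)+C\int_0^1P\big(m_k\le n^{-1/4}t^{-1/2}\big)\,dt .
\]
By Lemma~\ref{lem:greedy}, this is at most $C\sqrt{L_0}\,n^{-1/4}$. \qed

\subsection{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:sqrt}}

Both proofs use a standard fact \citep[Proposition 3.21]{Resnick}. The point process of $d\to\infty$ i.i.d.\ points converges to a Poisson process when its mean measure converges vaguely.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $S_n$ be the sum for one arm, and put $x=\Lambda'(\lambda)$. By the theorem of \citet{BahadurRao}, in the locally uniform form of \citet{Petrov65}, for each fixed $s$,
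\[
P(S_n\ge nx+s)\sim\frac{e^{-nI-\lambda s}}{\lambda\sqrt{2\pi n\Lambda''(\lambda)}}.
\]
Take $d=\lceil1/P(S_n\ge nx)\rceil$, so that $\log d/n\to I$. The $d$ values of $S_n-nx$ converge to a Poisson process with intensity $\lambda e^{-\lambda s}ds$. The two largest sums are therefore $nx+O_P(1)$, and their difference $\Gamma$ converges to an exponential variable with rate $\lambda$. Mills' ratio gives $p_{(1)}/p_{(2)}=e^{-x\Gamma}(1+o_P(1))$, so the rejection probability tends to $\alpha^{\lambda/x}$. As $\lambda\downarrow0$, we have $I\sim\lambda^2/2$ and $\lambda/x=1-\lambda EY^3/2+O(\lambda^2)$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
The variable $Y'$ has mean zero and variance one, and it is uncorrelated with $Y$. So $a=b=\infty$. Barring a tie, $\ps=1-\Phi(T')$, where $T'=n^{-1/2}\sum_iY_i'$ is computed from the winning arm.

Consider one arm. Let $\Lambda(\lambda)=\log Ee^{\lambda Y}$, take $\lambda=tn^{-1/4}$, and put $I=\lambda\Lambda'(\lambda)-\Lambda(\lambda)\sim\lambda^2/3$. Let $P_\lambda$ tilt each observation by $e^{\lambda Y}$, and put $\Xi=\lambda(\sum_iY_i-n\Lambda'(\lambda))$. Under $P_\lambda$, the variable $\Xi$ has mean zero and standard deviation $\sigma_n\asymp n^{1/4}$. Since $E_\lambda Y^2=2/3+\lambda^2/9+O(\lambda^4)$, the mean of $T'$ under $P_\lambda$ tends to $\beta=t^2/(3\sqrt2)$. Its variance tends to one, and its correlation with $\Xi$ tends to zero.

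For fixed $s\in\mathbb R$ and $u\in(-\infty,\infty]$, changing measure gives
\[
P(\Xi\ge s,\,T'\le u)=e^{-nI}\int_s^\infty e^{-r}\,P_\lambda(s\le\Xi\le r,\,T'\le u)\,dr .
\]
By the multivariate Berry--Esseen theorem for convex sets \citep{Bentkus}, the probability in the integrand is within $O(n^{-1/2})=o(1/\sigma_n)$ of its Gaussian counterpart, uniformly in $r$. That counterpart is at most $(r-s)/\sigma_n$. For fixed $r$, it is asymptotic to $(r-s)\Phi(u-\beta)/(\sigma_n\sqrt{2\pi})$.

Take $d=\lceil\sqrt{2\pi}\,\sigma_ne^{nI}\rceil$, so that $\log d\sim t^2\sqrt n/3$. Dominated convergence gives
\[
d\,P(\Xi\ge s,\,T'\le u)\to e^{-s}\,\Phi(u-\beta).
\]
The $d$ pairs $(\Xi,T')$ therefore converge to a Poisson process with intensity $e^{-s}ds$ and independent $N(\beta,1)$ marks. Ties for the winner have vanishing probability, and the winner's $T'$ converges to $N(\beta,1)$. This gives the stated limit.
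\end{proof}

\end{document}
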